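# Basis Voting under Arbitrary Effects of Smooth Spatial Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis voting estimates the effect of a spatial exposure by assuming that enough functions of a chosen basis carry the exposure but not the confounder. We ask whether some basis makes this true automatically when the unmeasured variables are smooth but affect the outcome through arbitrary, possibly discontinuous, curves. In two or more dimensions the answer is governed by a sharp threshold. Let the exposure have Matérn smoothness $\nu$, the unmeasured variables smoothness $\alpha>1$, and their additive effects smoothness $\theta\in[0,1]$. Put $\gamma=\alpha+\theta-1$. If $\nu<\gamma$, one explicit orthonormal basis votes almost unanimously for the true effect under every such confounder. If $\nu>\gamma$, the effect is not identified, and for every basis a single unmeasured variable can reduce the share of valid votes to zero. Arbitrary bounded effects thus cost exactly one derivative relative to linear effects. The Fourier basis can fail even when $\alpha$ is infinite. We also give pooled candidate estimators whose median attains the minimax exponent $(\gamma-\nu)/(2\gamma)$, including in settings where the maximal risk of every estimator linear in the outcome stays bounded away from zero.

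## 1 Introduction

In a regression of one spatial variable on another, unmeasured variables with spatial structure may influence both. A single map then determines the exposure effect only if something distinguishes the exposure from the contribution of those variables. This is the problem of *spatial confounding*.

The issue was raised by Clayton et al. (1993), and Paciorek (2010) connected it to the spatial scales of exposure and confounder. Most remedies use variation in the exposure that is non-spatial or finer than that of the confounder (Keller and Szpiro, 2020; Dupont et al., 2022; Guan et al., 2023). Bolin and Wallin (2024) showed how the limit of generalized least squares (GLS) depends on smoothness. For Gaussian fields in $d$ dimensions, Datta and Stein (2025) proved that no estimator is consistent once the exposure is more than $d/2$ derivatives smoother than the confounder. Huang (2026) extended this boundary to other domains and to some non-Gaussian residuals.

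Burman et al. (2025) proposed *basis voting* to avoid such comparisons of smoothness. Each basis function supplies a candidate estimate, and the mode of the candidates is reported. The method rests on a plurality rule adapted from the instrumental variable literature (Hartwig et al., 2017; Guo et al., 2018), under which Burman et al. (2026) develop inference. Schur and Peters (2024) use a related sparsity condition for time series. These conditions are assumed for a basis supplied by the analyst. They leave open why a confounder should avoid many functions of that basis, and which basis should be used.

The difficulty is greatest when effects are nonlinear. The confounding term is the *effect* of unmeasured variables such as temperature or elevation. Even if a variable $Z$ is smooth or has a sparse expansion, its effect $g(Z)$ need have neither property. Thresholds and zoning rules make $g$ discontinuous.

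In this work, we determine when a single basis is valid for all confounders of the form $\sum_\ell g_\ell(Z_\ell)$. For arbitrary bounded $g_\ell$, such a basis exists if the $Z_\ell$ are more than one derivative smoother than the exposure, and does not exist if the margin is less than one. The exposure may therefore be smoother than the confounding term by any number of derivatives. We do not restrict the dependence between the two.

A second contribution concerns estimation. The mode estimator of Burman et al. (2025) is consistent in our basis, and a pooled version attains the optimal rate exponent. For sufficiently smooth exposures, no adjustment that is linear in the outcome has vanishing maximal risk.

Several tools are borrowed. The basis applies the local cosine construction of Coifman and Meyer (1991) in the frequency domain, in the manner of Villemoes (2002) and Demanet and Ying (2007). The principle that $g(Z)$ is more regular in directions not parallel to $\nabla Z$ belongs to the calculus of Bony (1981) and Alinhac (1986); we prove the quantitative version we need. Sums of compositions go back to Kolmogorov (1957) and Vitushkin and Henkin (1967), and our representation of the exposure uses fast oscillations in the spirit of Nash (1954). Taking the median of instrument-specific estimates follows Han (2008). To our knowledge, the threshold, its converse for all bases, and the minimax exponent are new.

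Section 2 gives the model. Section 3 constructs the basis and states the threshold. Section 4 treats estimation, and Section 5 discusses limitations. The supplement contains all proofs.

## 2 Problem Setup and Assumptions

Let $\mathcal D=[0,1]^d$ with $d\ge2$, and let $S_1,\dots,S_n$ be independent and uniform on $\mathcal D$. We observe the locations, the exposures $X(S_i)$, and
$$
Y_i=\beta X(S_i)+U(S_i)+\epsilon_i. \tag{1}
$$
The errors are i.i.d., independent of the locations, with mean zero and variance $\sigma^2\in(0,\infty)$.

For $t>0$, let $\Lambda^t$ be the Hölder space of functions with bounded derivatives up to order $k=\lceil t\rceil-1$, those of order $k$ being Hölder with exponent $t-k$. Let $\Lambda^0$ be the bounded Borel functions with the supremum norm. Fix $\alpha>1$ and $\theta\in[0,1]$, and put
$$
\gamma=\alpha+\theta-1.
$$

**Assumption 1 (Smooth variables with rough effects).** *For some $M\ge1$, $U=\sum_{\ell\ge1}g_\ell(Z_\ell)$, where*
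$$
\|g_\ell\|_{\Lambda^\theta(\mathbb R)}\le Me^{-\ell/M},\qquad \|Z_\ell\|_{\Lambda^\alpha(\mathcal D)}\le M,\qquad \operatorname{vol}\{s\in\mathcal D:|\nabla Z_\ell(s)|\le t\}\le Mt\quad(t>0).
$$

Denote this class by $\mathcal U_M$, and let $\mathcal U=\bigcup_M\mathcal U_M$. Interleaving two sums shows that $\mathcal U$ is a vector space. The first condition allows any finite number of variables. The third allows nondegenerate peaks, troughs and saddles. None of the $g_\ell$ or $Z_\ell$ is known.

**Assumption 2 (Exposure).** *$X$ is a path of a centered stationary Gaussian field on $\mathbb R^d$ whose spectral density lies between two positive multiples of $(1+|\omega|)^{-2\nu-d}$, where $\nu>0$.*

Such a path belongs almost surely to $\Lambda^t(\mathcal D)$ for all $t<\nu$. Once drawn, it is treated as fixed. Our positive results hold for almost every $X$ and then for all $U$ simultaneously, so $U$ may depend on $X$ in any way.

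For an orthonormal basis $\mathcal H=\{h_j\}$ of $L^2(\mathcal D)$ that does not depend on $X$, write
$$
x_j=\langle X,h_j\rangle,\qquad u_j=\langle U,h_j\rangle,\qquad r_j=u_j/x_j.
$$
Almost surely no $x_j$ vanishes. The candidate estimator based on $h_j$ converges to $\beta+r_j$, and Burman et al. (2025) call $h_j$ valid if $r_j=0$.

No basis can guarantee exact validity over $\mathcal U$. Each $h_j$ has a nonzero entire Fourier transform, so $U(s)=\cos(\omega\cdot s+b)$ has no vanishing coefficient for almost every $(\omega,b)$. We therefore count the votes that are correct to any prescribed accuracy.

**Definition 1.** *The valid share of $\mathcal H$ under $U$ is*
$$
\Pi_{\mathcal H}(U)=\lim_{t\downarrow0}\ \liminf_{J\to\infty}\frac{\#\{j\le J:|r_j|\le t\}}{J}.
$$

A share above one half is a limiting form of the majority rule, which is stronger than the plurality rule. A share of one is asymptotic unanimity.

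## 3 Plurality Rule in a Wave Packet Basis

The function $g(Z)$ is constant on level sets of $Z$. A wave confined to a small area should thus be nearly orthogonal to $g(Z)$ unless its frequency is parallel to $\nabla Z$ there. When $d\ge2$, few waves have this alignment. At frequency $N$, the other waves see only the fine-scale part of $Z$, of size $N^{-\alpha}$, multiplied by the slope of $g$ at that scale, of size $N^{1-\theta}$. The product is $N^{-\gamma}$.

To construct such waves, fix a smooth $\varrho\ge0$ with $\varrho(t)=0$ for $t\le-1$ and $\varrho(t)^2+\varrho(-t)^2=1$. For $m=0,1,\dots$, put
$$
w_m(t)=\varrho\Big(\frac{t-m^2}{m}\Big)\,\varrho\Big(\frac{(m+1)^2-t}{m+1}\Big),
$$
omitting the first factor when $m=0$. For $m^2\le j<(m+1)^2$, define $c_j=(j-m^2+\frac12)/(2m+1)$ and
$$
\phi_j(x)=\frac{2}{\sqrt{2m+1}}\sum_{t\in\{1/2,\,3/2,\,\dots\}}w_m(t)\cos\{\pi c_j(t-m^2)\}\cos(\pi tx),\qquad x\in[0,1]. \tag{2}
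$$
This function is concentrated near $c_j$ and has frequency about $\pi j$.

The *wave packet basis* $\mathcal W$ consists of the products $h_j(s)=\prod_{p=1}^d\phi_{j_p}(s_p)$, with centers $c_j=(c_{j_1},\dots,c_{j_d})$. We list product bases in increasing order of $\max_pj_p$ and write $I_N=\{0,\dots,N-1\}^d$. The basis $\mathcal W$ does not depend on $\alpha$, $\theta$ or $\nu$.

**Theorem 1.** *Under Assumption 2, the following hold for almost every $X$.*

*(a) Let $\nu<\gamma$. For every $U\in\mathcal U$ and $\varepsilon>0$, the ratios in the basis $\mathcal W$ satisfy*
$$
N^{-d}\,\#\{j\in I_N:|r_j|\le N^{\nu-\gamma+\varepsilon}\}\longrightarrow1.
$$
*In particular, $\Pi_{\mathcal W}(U)=1$ and $\beta$ is identified.*

*(b) Let $\nu>\gamma$. Then $X\in\mathcal U$. For every $U\in\mathcal U$ and $b\in\mathbb R$, the pair $(b,\,U+(\beta-b)X)$ therefore satisfies Assumption 1 and generates the same data as $(\beta,U)$.*

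In part (b), each $Z_\ell$ may be almost $1-\theta$ derivatives smoother than the exposure it helps to reproduce. That construction uses infinitely many variables. The next theorem shows that one variable suffices to defeat any given basis at the same threshold, and that the Fourier basis fails much earlier.

**Theorem 2.** *Suppose Assumption 2 holds.*

*(a) Let $\nu>\gamma$. For every orthonormal basis $\mathcal H$, in any order, there is a one-term confounder $U=g(Z)\in\mathcal U$, with $|\nabla Z|\ge1$, such that $\Pi_{\mathcal H}(U)=0$ for almost every $X$.*

*(b) Let $\theta<\min(\nu,d/2)$, and let $\mathcal H$ be the product of one-dimensional real Fourier bases. There are $g\in\Lambda^\theta$ and $s_0\in\mathcal D$ such that $U(s)=g(|s-s_0|^2)$ has $\Pi_{\mathcal H}(U)=0$ for almost every $X$. This confounder belongs to $\mathcal U$ for every $\alpha$.*

## 4 Candidate Estimators

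We now estimate $\beta$ from the data (1). Throughout this section, Assumption 2 holds, $\nu<\gamma$, and the basis is $\mathcal W$.

### 4.1 Projection-Based Estimator

The projection candidates and the mode estimator of Burman et al. (2025) are
$$
\hat\beta_j=\frac{\sum_ih_j(S_i)Y_i}{\sum_ih_j(S_i)X(S_i)},\qquad \hat\beta^{\rm MODE}\in\arg\max_x\sum_{j\in I_N}\kappa\Big(\frac{x-\hat\beta_j}{b}\Big).
$$
A candidate with zero denominator is set to zero. We take the kernel $\kappa\ge0$ to be continuous and vanishing at infinity, with a unique maximum at zero.

**Theorem 3.** *Let $N\to\infty$ with $N\le n^c$ for some $c<1/(2\nu+d)$. For almost every $X$, every $U\in\mathcal U$ and every fixed bandwidth $b>0$, $\hat\beta^{\rm MODE}\to\beta$ in probability.*

The theorem needs neither an exactly valid basis function nor a gap between valid and invalid ratios.

### 4.2 Pooled Estimator

Single candidates are noisy at high frequencies, so we pool basis functions with similar centers and frequencies. Put $K=\lceil\exp\sqrt{\log N}\rceil$ and divide $[0,1)^{2d}$ into cubical cells of side $1/K$. A *district* is the set of $j\in I_N$ for which $(c_j,j/N)$ lies in a given cell.

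Suppose the exposure surface is available, so that the $x_j$ are known. For a district $A$, define
$$
\hat\beta_A=\frac{\sum_{j\in A}x_j\hat y_j}{\sum_{j\in A}x_j^2},\qquad \hat y_j=\frac1n\sum_{i=1}^nh_j(S_i)Y_i.
$$
Let $\hat\beta^{\rm POOL}$ be the median of these $K^{2d}$ candidates, with $N=\lceil n^{1/(2\gamma)}\rceil$. Every district is nonempty for large $n$.

### 4.3 Comparison with Other Estimators

With $X$ fixed, define the maximal risk
$$
R_n(\hat\beta)=\sup_{|\beta|\le M,\ U\in\mathcal U_M}\{E(\hat\beta-\beta)^2\}^{1/2}.
$$

**Theorem 4.** *Let $\rho=(\gamma-\nu)/(2\gamma)$. There is $M_0=M_0(d,\alpha,\theta,\nu)$ such that the following hold for almost every $X$ and every $M\ge M_0$.*

*(a) $R_n(\hat\beta^{\rm POOL})\le n^{-\rho+o(1)}$.*

*(b) If the errors are Gaussian, then $\inf_{\hat\beta}R_n(\hat\beta)\ge n^{-\rho-o(1)}$. The infimum is over all estimators, including those that use the whole surface $X$.*

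*(c) If $\nu>\theta+d/2$, there is $c>0$ such that $R_n(\sum_iv_iY_i)\ge c$ for all $n$ and all weights $v_i$ depending on $X$ and the locations.*

Part (c) covers GLS, spline adjustment, spatial+ and local differencing whenever their tuning does not use the outcomes.

As an example, take $d=2$ and $\nu=3/2$. With Lipschitz effects, the threshold for identification is $\alpha=3/2$. With arbitrary bounded effects, it is $\alpha=5/2$. Above that value, wave packet voting converges at a polynomial rate, although every linear adjustment has nonvanishing maximal risk and the Fourier basis can have valid share zero.

## 5 Conclusion and Discussion

A limiting form of the plurality rule can be derived from assumptions on the unmeasured variables that mention no basis. The basis we use resolves both location and direction. The argument is specific to space, since on a line every frequency is parallel to every gradient.

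The results have several limitations. We do not settle the case $\nu=\gamma$ or the subpolynomial factors in the risk. Theorems 1(b) and 4(b) use an unbounded number of unmeasured variables. For a single variable, Theorem 2 gives the exact threshold for the valid share, but does not exclude consistent estimation beyond it. The pooled estimator uses $\gamma$ and the exposure surface, and we have not studied its finite-sample performance. Finally, Assumption 2 does not cover exposures such as distance to a source, which can themselves belong to $\mathcal U$.

---

# Supplementary Material

## S1 Notations

The positive constants $c,C$ may change between occurrences. We write $\hat h(\omega)=\int h(s)e^{-\mathrm i\omega\cdot s}ds$, extending elements of $L^2(\mathcal D)$ by zero. The area of the parallelogram spanned by $v$ and $w$ is $|v\wedge w|$. Hölder functions on $\mathcal D$ are extended to $\mathbb R^d$ with comparable norm.

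Fix a smooth even function $\varphi$ that equals one on the unit ball and vanishes outside the ball of radius two. Let $P_\mu$ be the Fourier multiplier $\varphi(\cdot/\mu)$, on $\mathbb R$ or $\mathbb R^d$. For $\mu\ge1$ and integers $r\ge0$, the standard kernel estimates are
$$
\|\nabla^r(F-P_\mu F)\|_\infty\le C\mu^{r-t}\|F\|_{\Lambda^t}\quad(r<t),\qquad \|\nabla^rP_\mu F\|_\infty\le C_r\mu^{r-t}\|F\|_{\Lambda^t}\quad(r\ge t). \tag{S1}
$$
For $0<t<\nu$, put $X_0=P_1X$ and $X_q=(P_{2^q}-P_{2^{q-1}})X$. By (S1) and Bernstein's inequality,
$$
X=\sum_{q\ge0}X_q,\qquad \|\nabla^rX_q\|_\infty\le C_r2^{q(r-t)}\|X\|_{\Lambda^t}. \tag{S2}
$$

## S2 Supporting Lemmas

**Lemma S1.** *The family $\mathcal W$ is an orthonormal basis. For $m\ge1$, $m^2\le j<(m+1)^2$ and every $k$,*
$$
|\phi_j(x)|\le C_k\,m^{1/2}(1+m|x-c_j|)^{-k}. \tag{S3}
$$
*Uniformly over districts, $|A|=(1+o(1))N^d/K^{2d}$.*

*Proof.* On the half-integers $t\in(m^2,(m+1)^2)$, the vectors $\{2/(2m+1)\}^{1/2}\cos\{\pi c_j(t-m^2)\}$ form the orthonormal discrete cosine basis of type IV. As functions of $t$, they are even about $m^2$ and odd about $(m+1)^2$.

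Let $e_t$ denote the coordinate vectors. For each $m\ge1$ and each half-integer $y\in(0,m)$, apply the rotation
$$
e_{m^2\pm y}\mapsto\varrho(y/m)\,e_{m^2\pm y}\pm\varrho(-y/m)\,e_{m^2\mp y}.
$$
These rotations act on disjoint pairs of coordinates. By the two symmetries, they map the blockwise cosine vectors to the coefficient sequences of the $\phi_j$ in the orthonormal basis $\{\sqrt2\cos(\pi tx)\}$ of $L^2[0,1]$. This proves the first claim.

For $m\ge1$, the window $w_m$ is supported in $[m^2-m,m^2+3m+2]$, and its $k$th derivative is $O(m^{-k})$. Poisson summation gives
$$
\Big|\sum_tw_m(t)e^{\mathrm i\pi ty}\Big|\le C_km\{1+m\operatorname{dist}(y,2\mathbb Z)\}^{-k}.
$$
Expand the cosines in (2). Since $\operatorname{dist}(x\pm c_j,2\mathbb Z)\ge|x-c_j|$ on $[0,1]$, we obtain (S3).

An interval of length $N/K$ in $[0,N)$ consists of at most $\sqrt N$ complete blocks $[m^2,(m+1)^2)$ and $O(\sqrt N)$ other integers. Each complete block places $(2m+1)/K+O(1)$ centers in a subinterval of $[0,1)$ of length $1/K$. Each coordinate of a district therefore takes $N/K^2+O(\sqrt N)$ values. The last claim follows because $K=N^{o(1)}$. ∎

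**Lemma S2.** *For almost every $X$ and every $\varepsilon>0$, the proportion of $j\in I_N$ with $|x_j|<N^{-\nu-d/2-\varepsilon}$ in the basis $\mathcal W$ tends to zero.*

*Proof.* For $j<N$ we have $\|\phi_j\|_\infty^2\le CN$. Also $\|\phi_j'\|_2\le CN$, because the functions $\sqrt2\sin(\pi tx)$ are orthonormal. Integration by parts gives
$$
|\omega\hat\phi_j(\omega)|\le2\|\phi_j\|_\infty+|\widehat{\phi_j'}(\omega)|.
$$
Hence $\int_{|\omega|>TN}|\hat\phi_j|^2\le C/T$ for $T\ge1$. For a large constant $T$, at least half of $\int|\hat\phi_j|^2$ comes from $[-TN,TN]$. Assumption 2 now gives $\operatorname{Var}(x_j)\ge cN^{-2\nu-d}$ for all $j\in I_N$.

Since $x_j$ is Gaussian, the expected proportion with $|x_j|<(N/2)^{-\nu-d/2-\varepsilon}$ is at most $CN^{-\varepsilon}$. This is summable over dyadic $N$, so the proportion tends to zero almost surely along that sequence. For general $N$, compare with the next power of two. Finally, let $\varepsilon$ range over the positive rationals. ∎

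**Lemma S3.** *Fix $M$ and $\varepsilon>0$. For every $U\in\mathcal U_M$ and all large $N$, there is a union $G$ of districts such that, in the basis $\mathcal W$,*
$$
|G|\ge(1-o(1))N^d,\qquad \sum_{j\in G}u_j^2\le CN^{-2\gamma+2\varepsilon}.
$$
*All bounds are uniform over $\mathcal U_M$.*

*Proof.* We may assume that $\varepsilon<\gamma$ and $\eta:=\varepsilon/\alpha\le1/2$. Put
$$
L=\lceil M\gamma\log N\rceil,\qquad a=\tfrac13\min(\alpha-1,1),\qquad \delta=K^{-a}.
$$
Then $\delta=N^{-o(1)}$ and $L\sqrt\delta\to0$. The terms of $U$ with $\ell>L$ have total supremum norm at most $CN^{-\gamma}$.

*Step 1 (choice of districts).* For $(s,\xi)\in[0,1]^{2d}$, let
$$
\Delta(s,\xi)=\min\Big\{\operatorname{dist}\big((s,\xi),\partial[0,1]^{2d}\big),\ \min_{\ell\le L,\ \Sigma}|\nabla Z_\ell(s)\wedge\Sigma\xi|\Big\},
$$
where $\Sigma$ ranges over diagonal matrices with entries $\pm1$. Let $G$ consist of the districts on whose cells $\Delta\ge\delta$ everywhere. The oscillation of $\Delta$ on a cell is at most $CK^{-3a}\le\delta$, so all other cells lie in $\{\Delta\le2\delta\}$.

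The set where $|\nabla Z_\ell|\le\sqrt\delta$ has volume at most $M\sqrt\delta$. Outside it, $|\nabla Z_\ell(s)\wedge\Sigma\xi|\le2\delta$ forces $\xi$ to lie within $2\sqrt\delta$ of a line. Since $d\ge2$, we get $\operatorname{vol}\{\Delta\le2\delta\}\le CL\sqrt\delta\to0$. Lemma S1 then gives the bound on $|G|$.

*Step 2 (smoothing).* Fix $\ell\le L$ and drop the subscript. Multiply $g$ by a smooth compactly supported cutoff equal to one on $[-M,M]$, which leaves $g(Z)$ unchanged on $\mathcal D$. For $\mu\in\{N,2N,4N,\dots\}$, define
$$
g_N=P_Ng,\qquad g_\mu=(P_\mu-P_{\mu/2})g\quad(\mu>N),\qquad Z_\mu=P_{\mu^{1-\eta}}Z.
$$
Since $\hat g$ is bounded, $\|\hat g_\mu\|_1\le C\mu$. By (S1),
$$
\begin{gathered}
\|g_\mu'\|_\infty\le C\mu^{1-\theta},\qquad \|Z-Z_\mu\|_\infty\le C\mu^{-\alpha+\varepsilon},\\
\|\nabla Z-\nabla Z_\mu\|_\infty\le C\mu^{-a},\qquad \|\nabla^rZ_\mu\|_\infty\le C_r\mu^{(r-1)(1-\eta)}\quad(r\ge1).
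\end{gathered} \tag{S4}
$$
Thus $F=\sum_\mu\{g_\mu(Z)-g_\mu(Z_\mu)\}$ satisfies
$$
\|F\|_\infty\le C\sum_\mu\mu^{-\gamma+\varepsilon}\le CN^{-\gamma+\varepsilon}. \tag{S5}
$$
We have $P_\mu g\to g$ boundedly and almost everywhere. Since $\nabla Z\ne0$ almost everywhere on $\mathcal D$, preimages of null sets under $Z$ are null. Consequently
$$
H:=g(Z)-F=\sum_\mu g_\mu(Z_\mu)
$$
with convergence in $L^2(\mathcal D)$, and $\|H\|_\infty\le C$.

*Step 3 (nonstationary phase).* We show that $|\langle H,h_j\rangle|\le C_kN^{-k}$ for all $j\in G$ and all $k$. Let $\chi(s)=\varphi(N^{1/3}(s-c_j))$. For large $N$, its support lies in the interior of $\mathcal D$. Every coordinate of $j$ is at least $\delta N$, so (S3) gives $\|(1-\chi)h_j\|_\infty\le C_kN^{-k}$. It remains to bound $\langle H,\chi h_j\rangle$.

By (2), $h_j$ is a sum of $O(N^{d/2})$ exponentials $e^{\mathrm i\omega\cdot s}$ with bounded coefficients. Each frequency satisfies $|\omega-\pi\Sigma j|\le C\sqrt N$ for some $\Sigma$. On the support of $\chi$ we have $|\nabla Z_\mu(s)-\nabla Z(c_j)|\le CN^{-a}$. Therefore
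$$
|\nabla Z_\mu(s)\wedge\omega|\ge N(\pi\delta-CN^{-a})\ge\delta N.
$$
For $t\in\operatorname{supp}\hat g_\mu$, let $\Phi(s)=tZ_\mu(s)+\omega\cdot s$. Taking the wedge product of $\nabla\Phi$ with $\nabla Z_\mu$ and with $\omega$ shows that
$$
|\nabla\Phi|\ge c\delta\max(N,|t|)\ge c\delta\mu/2
$$
on this support.

In the variable $y=\mu^{1-\eta}s$, write $\Phi=\mu^\eta\Psi(y)$. Then $|\nabla_y\Psi|\ge c\delta$. By (S4) and $|t|\le2\mu$, the $y$-derivatives of $\Psi$ of each positive order are uniformly bounded. So are those of $\chi$, since $N^{1/3}\le\mu^{1-\eta}$. Integrating by parts $k$ times with the operator $(\mathrm i\mu^\eta)^{-1}|\nabla_y\Psi|^{-2}\nabla_y\Psi\cdot\nabla_y$ yields
$$
\Big|\int\chi e^{\mathrm i\Phi}\,ds\Big|\le C_k(\mu^\eta\delta^2)^{-k}\le C_k\mu^{-k\eta/2}.
$$
Fourier inversion of $g_\mu$ now gives $|\langle g_\mu(Z_\mu),\chi h_j\rangle|\le C_kN^{d/2}\mu^{1-k\eta/2}$. Summing over $\mu$, with $k$ large, proves the claim.

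*Step 4 (summation).* Apply Bessel's inequality to the terms with $\ell>L$ and to the $L$ functions in (S5). With Step 3, this gives $(\sum_{j\in G}u_j^2)^{1/2}\le CLN^{-\gamma+\varepsilon}$. Since $\varepsilon$ is arbitrary, the factor $L=O(\log N)$ can be absorbed. ∎

**Lemma S4.** *Let $\lambda\ge1$ and $B>0$. Suppose $F$ is smooth and $\|\nabla^rF\|_\infty\le B\lambda^r$ for $0\le r\le\lceil\alpha\rceil$. Then $F=\sum_{k=1}^3g_k(Z_k)$ on $\mathcal D$, where*
$$
\|Z_k\|_{\Lambda^\alpha(\mathcal D)}\le C,\qquad |\nabla Z_k|\ge\tfrac12,\qquad \|g_k\|_{\Lambda^\theta}\le CB\lambda^\gamma,
$$
*and $C$ depends only on $d$, $\alpha$ and $\theta$.*

*Proof.* Choose smooth 1-periodic functions $p_1,p_2\ge0$ with $p_1+p_2=1$, each vanishing on an interval. Choose smooth 1-periodic $T_k$ with $T_k'=1$ on a neighborhood of the support of $p_k$. There is $y_0>0$ such that
$$
\sum_{k=1}^2\big\{T_k(t+yp_k(t))-T_k(t)\big\}=y\qquad(t\in\mathbb R,\ |y|\le y_0),
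$$
because the $k$th summand equals $yp_k(t)$.

Apply this identity with $t=\lambda s_1$ and $y=c\lambda^{1-\alpha}F(s)/B$, where $0<c\le y_0$. It gives the required representation with
$$
Z_k(s)=s_1+\frac{c}{B\lambda^\alpha}F(s)\,p_k(\lambda s_1),\qquad g_k(z)=\frac{B\lambda^{\alpha-1}}{c}T_k(\lambda z)\qquad(k=1,2),
$$
together with $Z_3(s)=s_1$ and $g_3=-g_1-g_2$.

Leibniz's rule gives $\|\nabla^r(Z_k-s_1)\|_\infty\le Cc\lambda^{r-\alpha}$ for $r\le\lceil\alpha\rceil$. Interpolating between the last two orders bounds the Hölder norm. For small $c$, the case $r=1$ gives $|\nabla Z_k|\ge1/2$. Finally, $\|T_k(\lambda\,\cdot)\|_{\Lambda^\theta}\le C\lambda^\theta$. ∎

For the last lemma, fix $\alpha'>\alpha$ and define
$$
f_\lambda(k)=\max(\lambda,|k|)^{-2\alpha'-d}\quad(k\in\mathbb Z^d),\qquad \|h\|_{(\lambda)}^2=\sum_kf_\lambda(k)|\hat h(k)|^2.
$$
Let $W$ be the real centered Gaussian field with covariance $\sum_kf_1(k)e^{\mathrm ik\cdot(s-s')}$. Its paths are $2\pi$-periodic and belong to $\Lambda^\alpha$. Put $Z=bs_1+W$, where the positive integer $b$ is so large that $P(\inf|\nabla Z|\ge1)>0$.

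**Lemma S5.** *For each $\eta>0$ there are $c_\eta>0$ and $\lambda_\eta\ge1$ such that, for all integers $\lambda\ge\lambda_\eta$ and all nonzero $h\in L^2(\mathcal D)$,*
$$
P\Big(\Big|\int_{\mathcal D}e^{\mathrm i\lambda Z}h\Big|\le c_\eta\lambda\|h\|_{(\lambda)}\Big)\le\eta.
$$

*Proof.* Write $W=W_0+W_1$, with independent Gaussian summands whose spectra are $f_1-f_\lambda$ and $f_\lambda$. The first has only frequencies $|k|<\lambda$. Put $\tilde h=e^{\mathrm i\lambda(bs_1+W_0)}h$.

*Step 1 (low frequencies).* Let $T=1+b+\|\nabla W_0\|_\infty$. Jensen's inequality gives $ET\le1+b+E\|\nabla W\|_\infty<\infty$, uniformly in $\lambda$. By Bernstein's inequality, the derivatives of order $r$ of the periodic function $e^{-\mathrm i\lambda(bs_1+W_0)}$ are bounded by $C_r(T\lambda)^r$.

By Leibniz's rule, for integers $r\ge0$, multiplication by this function or its conjugate has operator norm at most $C_rT^r$ for the periodic Sobolev norm with weights $\max(1,|k|/\lambda)^{2r}$. Interpolation extends this to real $r\geq 0$, and duality gives the same bound at order $-r$. Taking $r=\alpha'+d/2$, we obtain
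$$
\|h\|_{(\lambda)}\le CT^{\alpha'+d/2}\|\tilde h\|_{(\lambda)}. \tag{S6}
$$

*Step 2 (linearization).* Condition on $W_0$. Let $\Gamma$ be the covariance function of $W_1$, and let $v=\Gamma(0)\le C\lambda^{-2\alpha'}$. Define $R$ by
$$
e^{\mathrm i\lambda W_1}=e^{-\lambda^2v/2}(1+\mathrm i\lambda W_1+R). \tag{S7}
$$
The Gaussian characteristic function gives
$$
E\{R(s)\overline{R(s')}\}=\sum_{r\ge2}\frac{\lambda^{2r}\Gamma(s-s')^r}{r!}.
$$
The Fourier coefficients of $\Gamma^r$ are the convolution powers $f_\lambda^{*r}$. One of $l$ and $k-l$ has length at least $|k|/2$, so $f_\lambda*f_\lambda\le Cvf_\lambda$. By induction, $f_\lambda^{*r}\le(Cv)^{r-1}f_\lambda$. Writing $\tau=\lambda\|\tilde h\|_{(\lambda)}$, we conclude that
$$
E\Big|\lambda\int W_1\tilde h\Big|^2=\tau^2,\qquad E\Big|\int R\tilde h\Big|^2\le C\lambda^{2-2\alpha'}\tau^2.
$$

*Step 3 (anticoncentration).* The real or the imaginary part of $\mathrm i\lambda\int W_1\tilde h$ is Gaussian with variance at least $\tau^2/2$. This variable therefore falls in any given disc of radius $t\tau$ with probability at most $Ct$. Since $\lambda^2v$ is bounded, (S7) and Markov's inequality give
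$$
P\Big(\Big|\int e^{\mathrm i\lambda Z}h\Big|\le t\tau\ \Big|\ W_0\Big)\le Ct+Ct^{-2}\lambda^{2-2\alpha'}.
$$
As $\alpha'>1$, we may choose $t$ and then $\lambda_\eta$ to make this at most $\eta/2$. By (S6) and the bound on $ET$, there is $c>0$, depending on $\eta$ but not on $\lambda$ or $h$, such that $\tau\ge c\lambda\|h\|_{(\lambda)}$ with probability at least $1-\eta/2$. ∎

## S3 Proofs of Theorems

### S3.1 Proof of Theorem 1

(a) Apply Lemma S3 with $\varepsilon/4$. At most $CN^{d-\varepsilon/2}$ indices in $G$ have $|u_j|>N^{-\gamma-d/2+\varepsilon/2}$. By Lemma S2, all but $o(N^d)$ indices have $|x_j|\ge N^{-\nu-d/2-\varepsilon/2}$. Dividing proves the displayed limit.

Take $\varepsilon<\gamma-\nu$. Since $|I_{N+1}|/|I_N|\to1$, the valid share is one. Moreover, $\beta$ is the limit of the medians of $\langle\beta X+U,h_j\rangle/x_j$ over $j\in I_N$. These quantities are determined by the distribution of the data.

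(b) Take $t\in(\gamma,\nu)$ in (S2), and apply Lemma S4 to each $X_q$ with $\lambda=2^q$. This gives
$$
X=\sum_{q\ge0}\sum_{k=1}^3g_{q,k}(Z_{q,k}),\qquad \|g_{q,k}\|_{\Lambda^\theta}\le C2^{-q(t-\gamma)}\|X\|_{\Lambda^t}.
$$
The $Z_{q,k}$ are uniformly bounded in $\Lambda^\alpha$, and their gradients have length at least $1/2$. Indexing by $\ell=3q+k$ shows that $X\in\mathcal U$. The remaining assertion holds because $\mathcal U$ is a vector space. ∎

### S3.2 Proof of Theorem 2

We choose the confounder at random. Fix $\theta'>\theta$ and let
$$
g(z)=\sum_{\lambda\in\{1,2,4,\dots\}}\lambda^{-\theta'}(\zeta_\lambda\cos\lambda z+\zeta'_\lambda\sin\lambda z),
$$
with independent standard normal coefficients. Almost surely, the series converges absolutely in $\Lambda^\theta$. Take $X$, $g$ and $Z$ independent, and put $U=g(Z)$. Given $Z$, the coefficient $u_j$ is centered Gaussian, independent of $x_j$, with
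$$
\operatorname{Var}(u_j\mid Z)=\sum_\lambda\lambda^{-2\theta'}\Big|\int e^{\mathrm i\lambda Z}h_j\Big|^2. \tag{S8}
$$
Thus $r_j$ is conditionally Cauchy, with scale $\operatorname{sd}(u_j\mid Z)/\operatorname{sd}(x_j)$.

(a) Choose $\varepsilon>0$ with $\gamma+2\varepsilon<\nu$. Put $\alpha'=\alpha+\varepsilon$ and $\theta'=\theta+\varepsilon$, and take $Z$ from Lemma S5. For functions supported in $\mathcal D$, Sobolev norms on $\mathbb R^d$ and on the torus of period $2\pi$ are equivalent. Hence, for each $\eta>0$,
$$
\begin{aligned}
\operatorname{Var}(x_j)&\le C\sum_k\max(1,|k|)^{-2\nu-d}|\hat h_j(k)|^2\\
&\le C_\eta\sum_{\text{dyadic }\lambda\ge\lambda_\eta}\lambda^{2(\gamma+2\varepsilon-\nu)}\big(\lambda^{1-\theta'}\|h_j\|_{(\lambda)}\big)^2.
\end{aligned}
$$
For the second inequality, assign to each $k$ the least dyadic $\lambda\ge\max(\lambda_\eta,|k|)$. Its weight is then at most $C_\eta\lambda^{2(\alpha'-\nu)}f_\lambda(k)$.

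The factors $\lambda^{2(\gamma+2\varepsilon-\nu)}$ are summable. So for each $j$, some dyadic $\lambda\ge\lambda_\eta$ satisfies $\lambda^{1-\theta'}\|h_j\|_{(\lambda)}\ge c'_\eta\operatorname{sd}(x_j)$. By Lemma S5 and (S8), the Cauchy scale is at least $c_\eta c'_\eta$ with probability at least $1-\eta$. Therefore
$$
\sup_jP(|r_j|\le t)\le\eta+\frac{t}{c_\eta c'_\eta}.
$$
Fatou's lemma, followed by $t\downarrow0$, gives $E\,\Pi_{\mathcal H}(U)\le\eta$. Since $\eta$ is arbitrary, $\Pi_{\mathcal H}(U)=0$ almost surely. By Fubini's theorem, almost every pair $(g,Z)$ has this property for almost every $X$. Choose such a pair with $|\nabla Z|\ge1$.

(b) Put $\nu'=\min(\nu,d/2)$ and take $\theta'\in(\theta,\nu')$. Let $Z(s)=|s-s_0|^2$, with $s_0$ uniform on $[1/4,3/4]^d$. Fix $\delta>0$ and consider those $j\in I_N$ whose coordinates are all at least $\delta N$. Each factor $e(x)$ of $h_j$ is $\sqrt2\cos(2\pi kx)$ or $\sqrt2\sin(2\pi kx)$, with $\delta N/2\le k\le N$.

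The spectral density of $X$ is at most $C\prod_p(1+|\omega_p|)^{-1-2\nu'/d}$, and $|\hat e(\omega)|\le C(1+||\omega|-2\pi k|)^{-1}$. Since $1<1+2\nu'/d\le2$, integrating one coordinate at a time gives
$$
\operatorname{sd}(x_j)\le C_\delta N^{-\nu'-d/2}.
$$

Take the dyadic $\lambda\in[8\pi N,16\pi N)$. For $x_0\in[1/4,3/4]$, the stationary points of $\lambda(x-x_0)^2\pm2\pi kx$ lie in $[1/8,7/8]$. Completing the square and using the Fresnel integral gives
$$
\Big|\int_0^1e^{\mathrm i\lambda(x-x_0)^2}e(x)\,dx\Big|=(\pi/\lambda)^{1/2}|e(x_0)|+O(\lambda^{-1}).
$$
For uniform $x_0$, we have $P(|e(x_0)|\le t)\le Ct$ for all $k\ge1$. For fixed $t>0$ and large $N$, (S8) therefore gives $\operatorname{sd}(u_j\mid Z)\ge ct^dN^{-\theta'-d/2}$ with probability at least $1-Ct$.

Since $\theta'<\nu'$, it follows that $P(|r_j|\le1)\to0$ uniformly over these $j$. Letting $\delta\downarrow0$, the expected proportion of $j\in I_N$ with $|r_j|\le1$ tends to zero. Fatou's lemma and Fubini's theorem finish the proof as in (a). The variable $Z$ is a polynomial with $|\nabla Z(s)|=2|s-s_0|$, so Assumption 1 holds for every $\alpha$. ∎

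### S3.3 Proof of Theorem 3

We have $\hat\beta_j-\beta=\hat u_j/\hat x_j$, where
$$
\hat u_j=\frac1n\sum_ih_j(S_i)\{U(S_i)+\epsilon_i\},\qquad \hat x_j=\frac1n\sum_ih_j(S_i)X(S_i).
$$
These have means $u_j$ and $x_j$. Their variances are at most $C/n$, because $U$ and $X$ are bounded and $\|h_j\|_2=1$.

Choose $\varepsilon<\gamma-\nu$ so small that $n^{-1/2}=o(N^{-\nu-d/2-\varepsilon})$. By Lemma S2 and Theorem 1(a), all but $o(N^d)$ indices satisfy both $|x_j|\ge N^{-\nu-d/2-\varepsilon}$ and $|r_j|\le N^{\nu-\gamma+\varepsilon}$. For each $t>0$, Chebyshev's inequality gives $P(|\hat\beta_j-\beta|>t)\to0$ uniformly over these indices. Thus the proportion of all candidates farther than $t$ from $\beta$ tends to zero in probability.

The kernel is bounded and uniformly continuous, so
$$
\sup_x\Big|N^{-d}\sum_{j\in I_N}\kappa\Big(\frac{x-\hat\beta_j}{b}\Big)-\kappa\Big(\frac{x-\beta}{b}\Big)\Big|\to0
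$$
in probability. The supremum of the limit outside any neighborhood of $\beta$ is less than $\kappa(0)$. Every maximizer therefore converges to $\beta$ in probability. ∎

### S3.4 Proof of Theorem 4

(a) Write $a_A^2=\sum_{j\in A}x_j^2$ and $\psi_A=a_A^{-1}\sum_{j\in A}x_jh_j$. Then $\|\psi_A\|_2=1$ and $\hat\beta_A=(na_A)^{-1}\sum_i\psi_A(S_i)Y_i$. The bias is $\langle U,\psi_A\rangle/a_A$, so
$$
E(\hat\beta_A-\beta)^2\le a_A^{-2}\Big\{\sum_{j\in A}u_j^2+\frac{\|\beta X+U\|_\infty^2+\sigma^2}{n}\Big\}.
$$
Fix $\varepsilon>0$. By Lemmas S1 and S2, in all but a vanishing proportion of districts at least half of the indices have $|x_j|\ge N^{-\nu-d/2-\varepsilon}$. Since $K=N^{o(1)}$, these districts have $a_A^2\ge N^{-2\nu-4\varepsilon}$ for large $N$.

Call such a district *good* if it is also contained in the set $G$ of Lemma S3. As $n\asymp N^{2\gamma}$, the candidate from a good district has mean squared error at most $CN^{-2(\gamma-\nu)+6\varepsilon}$.

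For large $n$, uniformly over $\mathcal U_M$, at least three quarters of the districts are good. At least half of all candidates are as far from $\beta$ as the median is. Hence
$$
(\hat\beta^{\rm POOL}-\beta)^2\le4K^{-2d}\sum_{A\text{ good}}(\hat\beta_A-\beta)^2.
$$
Taking expectations proves (a), since $\varepsilon$ is arbitrary.

(b) Fix $0<t<\nu$ and use (S2). Choose $Q$ with $2^Q\asymp n^{1/(2\gamma)}$, and put
$$
\tau=c\,2^{-Q(\gamma-t)},\qquad U=\tau\sum_{q\le Q}X_q.
$$
If $c\in(0,1]$ is small enough, depending on $X$ and $t$, Lemma S4 represents each $\tau X_q$ by three terms with
$$
\|g_{q,k}\|_{\Lambda^\theta}\le2^{-(Q-q)(\gamma-t)}\le2^{-(Q-q)(\gamma-\nu)}.
$$
Indexing by $\ell=3(Q-q)+k$ shows that $U\in\mathcal U_{M_0}$, with $M_0$ depending only on $d,\alpha,\theta,\nu$.

Compare the parameter pairs $(\tau,0)$ and $(0,U)$. Their regression functions differ by $\tau\sum_{q>Q}X_q$, whose supremum norm is at most $C2^{-Q\gamma}\le Cn^{-1/2}$. The Kullback–Leibler divergence between the two laws of the sample is therefore bounded. Le Cam's two-point inequality gives
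$$
\inf_{\hat\beta}R_n(\hat\beta)\ge c'\tau\asymp n^{-(\gamma-t)/(2\gamma)}.
$$
Letting $t\uparrow\nu$ proves (b).

(c) Take $t\in(\theta+d/2,\nu)$ and extend $X$ to a $2\pi$-periodic function in $\Lambda^t$. The extension lies in a Sobolev space of order greater than $\theta+d/2$. By the Cauchy–Schwarz inequality, its Fourier series can be written as
$$
X=\sum_{k\in\mathbb Z^d}a_kU_k,\qquad U_k(s)=(1+|k|)^{-\theta}\cos(k\cdot s+b_k),\qquad \sum_k|a_k|<\infty.
$$
Each $U_k$ equals $g(Z)$ with $Z$ linear, $|\nabla Z|=1$ and $\|g\|_{\Lambda^\theta}\le3$. After enlarging $M_0$, all of them belong to $\mathcal U_{M_0}$.

Let $\mathcal L(F)=\sum_iv_iF(S_i)$, and suppose that $R=R_n(\sum_iv_iY_i)$ is finite. Condition on the locations and apply Jensen's inequality at the parameter pairs $(0,U_k)$ and $(1,0)$. This gives $E\,\mathcal L(U_k)^2\le R^2$ and $E\{\mathcal L(X)-1\}^2\le R^2$. Since $\mathcal L(X)=\sum_ka_k\mathcal L(U_k)$, Minkowski's inequality yields
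$$
1\le R\Big(1+\sum_k|a_k|\Big).
$$
The resulting lower bound on $R$ depends on neither $n$ nor the weights. ∎
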